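\documentclass[final]{siamltex}
\usepackage{amsmath,amsfonts}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\spr}{\operatorname{spr}}

\title{Shifted LR iterations in real arithmetic deflate almost every Hessenberg quasiseparable matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
LR and dqds iterations keep the rank structure of an unsymmetric matrix, so that a step costs $\mathcal{O}(n)$ operations. We prove global convergence theorems for these iterations with real shift polynomials, in exact arithmetic. For almost every real Hessenberg matrix of a given bandwidth or order of quasiseparability, a real double shift deflates a trailing block of size one or two, and the error eventually decreases doubly exponentially. For tridiagonal matrices this is the Francis shift; in general it has one correction term. We also prove that the single Rayleigh shift isolates all real eigenvalues of almost every such matrix, provided that deflation is tested at every subdiagonal position. Neither result needs exceptional shifts or an assumption on element growth. After $n-1$ random preliminary steps, the double shift almost surely deflates any given companion matrix with simple nonzero eigenvalues, and the number of steps has an exponential tail, with constants depending on the matrix.
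\end{abstract}

\begin{keywords}
LR algorithm, dqds algorithm, global convergence, double shift, quasiseparable matrix, companion matrix
\end{keywords}

\begin{AMS}
65F15, 15A18, 37D25
\end{AMS}

\section{Introduction}
Fast eigenvalue solvers for rank-structured matrices need an iteration that preserves the structure and a choice of shifts that makes it converge. Zhlobich \cite{Zh} extended the dqds algorithm of Fernando and Parlett \cite{FP} to Hessenberg quasiseparable matrices. In his experiments on polynomials with real roots the shift was simply the last diagonal entry, and a few steps per root were enough. No convergence theorem was given, and double shifts for complex roots were left for future work. We ask whether such simple real shifts can be relied upon.

The following results are closest to this question.
\begin{itemize}
\item[\textbf{QR:}] Wilkinson's shift is globally convergent for symmetric tridiagonal matrices \cite{W68}. For real unsymmetric matrices, Batterson and Smillie \cite{BS} showed that the Rayleigh shift fails on an open set. Banks, Garza-Vargas and Srivastava \cite{BGS} obtain global convergence with complex shifts of higher degree, supplemented by exceptional shifts. In general QR steps do not preserve unsymmetric rank structure.
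\item[\textbf{LR:}] Rutishauser's unshifted iteration \cite{R} converges generically when the eigenvalues have distinct moduli. Global convergence of shifted dqds is known in the positive definite case, for shifts below the spectrum \cite{AMMS}. For unsymmetric matrices Watkins and Elsner \cite{WE} proved that Rayleigh and Francis shifts converge quadratically if they converge and the transformations stay well conditioned. Ferreira and Parlett \cite{FeP} gave a real dqds form of the double step for tridiagonal matrices.
\end{itemize}

Our main contribution is a proof that, in contrast with the QR example above, real shifted LR iterations fail only on a set of measure zero. The results are as follows.
\begin{itemize}
\item A real double shift reduces almost every real Hessenberg banded or quasiseparable matrix to blocks of size one and two. In particular, this holds for the Francis shift on real tridiagonal matrices.
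\item The single Rayleigh shift, with deflation tested at all positions, isolates every real eigenvalue of almost every such matrix.
\item After random preliminary steps, deflation occurs almost surely for any fixed unreduced tridiagonal or nonsingular companion matrix with simple eigenvalues (one of them real, for the single shift). For the double shift the number of steps has an exponential tail.
\end{itemize}

The proofs start from a count. A step with a shift of degree $d=1,2$ acts on certain spectral weights and multiplies a natural volume by exactly $2^d$. A point has at most $2^d$ preimages. Expansion and folding could therefore balance, if all the preimages were always real. For $d=2$ we exclude this by following a branch of preimages along which the shifts form nested intervals, and showing that the branch has bounded length. For $d=1$ we use a real eigenvalue to label the two preimages continuously, and obtain a contradiction from smooth ergodic theory.

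All statements are in exact arithmetic. We do not address rounding errors, and our constants depend on the matrix, so we claim no polynomial bound on the total cost. The single shift theorem does not cover an implementation that tests only the last subdiagonal entry, as the one in \cite{Zh} does.

Section \ref{sec:LR} defines the iterations and states the theorems. Section \ref{sec:weights} passes to spectral weights. Section \ref{sec:double} treats the double shift and is the core of the paper. Section \ref{sec:single} treats the single shift. In Section \ref{sec:matrices} we return to matrices and finish the proofs.

\section{LR iterations for Hessenberg quasiseparable matrices}\label{sec:LR}
We write $\cP_j$ for the real polynomials of degree at most $j$, and $\chi_A$ for the characteristic polynomial of $A$. The norm of a polynomial is the largest modulus of its coefficients.

\begin{definition}[Matrix classes]
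Fix $r\ge1$. The class $\cV_n$ consists either of all real upper Hessenberg $n\times n$ matrices with $a_{ij}=0$ for $j>i+r$, or of all those with
\[
\operatorname{rank}A(1:j,\,j+1:n)\le r,\qquad 1\le j<n.
\]
\end{definition}

In the second, quasiseparable, case one has $a_{ij}=g_ib_{i+1}\cdots b_{j-1}h_j$ for $i<j$, with real generators of sizes $1\times r$, $r\times r$ and $r\times1$ \cite{EG}. ``Almost every'' refers to Lebesgue measure on the free entries in the first case, and on the diagonal, the subdiagonal and the generators in the second. Tridiagonal and full Hessenberg matrices are included.

Let $g$ be a real polynomial such that all leading principal minors of $g(A)$ are nonzero. Write $g(A)=LU$, with $L$ unit lower triangular, and put
\begin{equation}\label{eq:step}
A[g]=L^{-1}AL=UAU^{-1}.
\end{equation}
This is the LR step with shift polynomial $g$. The second expression shows that $A[g]$ is Hessenberg. By the first, each upper block $A_{12}=A(1:j,j+1:n)$ is replaced by $L_{11}^{-1}A_{12}L_{22}$. Hence both classes are preserved. If $\pi(A[g])=L'U'$, then $(\pi g)(A)=LL'U'U$, so that
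\begin{equation}\label{eq:group}
A[g][\pi]=A[g\pi].
\end{equation}

\subsection{The shifts}
The \emph{single shift} is $\pi(z)=z-a_{nn}$. It is what dqds performs when the next shift increment is the last diagonal entry of the current product $UL$. The \emph{double shift}, for $n\ge3$, is
\begin{equation}\label{eq:shift}
\pi(z)=(z-a_{nn})\Bigl(z-a_{n-1,n-1}-\frac{a_{n-1,n-2}\,a_{n-2,n}}{a_{n-1,n}}\Bigr)-a_{n,n-1}a_{n-1,n}.
\end{equation}
For a tridiagonal matrix the fraction vanishes, and (\ref{eq:shift}) is the Francis shift. In both cases the iteration is $A_{k+1}=A_k[\pi]$, with $\pi$ computed from $A_k$.

Define the functional $x_A(h)=h(A)_{nn}$. Computing $x_A((z-a_{nn})^j)$ for $j\le3$ shows that the shift of degree $d$ is the monic polynomial satisfying
\begin{equation}\label{eq:orth}
x_A(\pi q)=0\qquad(q\in\cP_{d-1}).
\end{equation}

\begin{remark}\rm
For fixed $r$ a double step takes $\mathcal{O}(n)$ real operations. Generators of $\pi(A)$ and its factor $L$, which has two subdiagonals, are found in linear time \cite{EG,Zh}. The equation $LA'=AL$ gives the diagonal and subdiagonal of $A'$ row by row, together with the generators $b_i'=b_i$ and
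\[
\begin{aligned}
h_j'&=h_j+l_{j+1,j}b_jh_{j+1}+l_{j+2,j}b_jb_{j+1}h_{j+2},\\
g_i'&=g_i-l_{i,i-1}g_{i-1}'b_i-l_{i,i-2}g_{i-2}'b_{i-1}b_i .
\end{aligned}
\]
\end{remark}

\subsection{Convergence theorems}
LR iterates can have large entries, so a small subdiagonal entry alone does not justify deflation. We require more.

\begin{definition}[Splitting]
Let $B$ be Hessenberg, with leading and trailing diagonal blocks $B_1$ and $B_2$ of sizes $j$ and $n-j$. We call $B$ $\varepsilon$-split at $j$ if
\[
|b_{j+1,j}|\le\varepsilon\quad\text{and}\quad\|\chi_{B_1}\chi_{B_2}-\chi_B\|\le\varepsilon .
\]
\end{definition}

\begin{theorem}[Double shift]\label{thm:double}
Let $n\ge3$. For almost every $A\in\cV_n$ all double shift iterates $A_k$ exist, and there are $C$ and $k_0$ such that, for each $k\ge k_0$, the matrix $A_k$ is $C\,2^{-2^{k-k_0}}$-split at $n-1$ or at $n-2$.
\end{theorem}

\begin{theorem}[Single shift]\label{thm:single}
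Let $n\ge2$. For almost every $A\in\cV_n$ that has a real eigenvalue, all single shift iterates exist, and for every $\varepsilon>0$ some iterate is $\varepsilon$-split at some position.
\end{theorem}

A complete algorithm keeps a list of diagonal blocks and applies steps to them in turn. A block that passes the splitting test is replaced by its two diagonal blocks.

\begin{corollary}\label{cor:all}
For almost every $A\in\cV_n$ and every $\varepsilon>0$ the following hold.
\begin{enumerate}
\item[(i)] With double shifts, and the test applied at the last two positions of each block, finitely many steps leave only blocks of size one and two.
\item[(ii)] With single shifts, and the test applied at all positions, after finitely many steps no block of size greater than one has a real eigenvalue.
\end{enumerate}
In both cases the eigenvalues of the blocks tend to those of $A$ as $\varepsilon\to0$. If the spectrum of $A$ is real and $\varepsilon$ is small, all blocks in (ii) have size one.
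\end{corollary}

To treat an individual matrix, suppose that $A=V\operatorname{diag}(\lambda_i)V^{-1}$ has simple eigenvalues. By the Cauchy--Binet formula, the leading principal minor of order $j$ of $g(A)$ is
\begin{equation}\label{eq:tau}
\tau_j(g)=\sum_{|S|=j}w_S\prod_{i\in S}g(\lambda_i),\qquad
w_S=\det V(1:j,S)\,\det V^{-1}(S,1:j).
\end{equation}
We call $A$ \emph{nondegenerate} if its eigenvalues are simple and all $w_S$ are nonzero.

\begin{theorem}[A fixed matrix]\label{thm:fixed}
Let $A$ be a nondegenerate real Hessenberg matrix. Apply $n-1$ preliminary steps with independent shifts, uniformly distributed on $n-1$ disjoint compact real intervals that contain no eigenvalue. Almost surely these steps exist, and the resulting matrix satisfies the conclusion of Theorem \ref{thm:double} if $n\ge3$, and that of Theorem \ref{thm:single} if $n\ge2$ and $A$ has a real eigenvalue. In the first case
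\[
\operatorname{Prob}(k_0>k)\le C\kappa^k,
\]
where $\kappa<1$ and both constants $C$ depend only on $A$ and the intervals.
\end{theorem}

Thus, for fixed $A$, the expected number of double steps before an $\varepsilon$-splitting is at most $\log_2\log_2(1/\varepsilon)+\mathcal{O}(1)$ as $\varepsilon\to0$.

\section{The iteration on spectral weights}\label{sec:weights}
Describing qd steps by a moment functional goes back to Rutishauser; see \cite{GP}. Fix a real monic polynomial $\chi$ with simple roots $\lambda_1,\dots,\lambda_n$. A real linear functional on $\R[z]$ that vanishes on the multiples of $\chi$ has the form
\[
x(h)=\sum_{i=1}^nx_ih(\lambda_i).
\]
We call the numbers $x_i$ its \emph{weights}. The functionals $gx$ and $x/g$ have weights $g(\lambda_i)x_i$ and $x_i/g(\lambda_i)$. Let $\cX$ be the set of functionals with nonzero weights, taken up to a real factor. Let $|x|_1\ge\dots\ge|x|_n$ be the ordered moduli of the weights, and put $\spr x=\log(|x|_1/|x|_n)$.

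\begin{lemma}\label{lem:split}
Let $A$ be a nondegenerate Hessenberg matrix with $\chi_A=\chi$, and let $B=A[g]$. Then $x_A\in\cX$, and $x=x_B$ equals $x_A/g$ in $\cX$. There are $C,\gamma_0>0$, depending only on $A$, such that $B$ is $C\gamma$-split at $n-i$ whenever $|x|_{i+1}/|x|_i\le\gamma\le\gamma_0$.
\end{lemma}

\begin{proof}
By Cramer's rule, the $i$th weight of $x_A$ is $w_S$, with $S$ the complement of $\{i\}$. Since $Le_n=e_n$ and $e_n^TL^{-1}=u_{nn}e_n^Tg(A)^{-1}$, we have $x_B=u_{nn}x_A/g$.

Put $j=n-i$ and number the roots so that $|g(\lambda_l)|$ decreases. Then $|g(\lambda_{j+1})/g(\lambda_j)|=\mathcal{O}(\gamma)$. The numbers $c_S=w_S\prod_{l\in S}g(\lambda_l)/\tau_j(g)$, $|S|=j$, are therefore $1+\mathcal{O}(\gamma)$ for $S=\{1,\dots,j\}$ and $\mathcal{O}(\gamma)$ otherwise. By (\ref{eq:step}) and (\ref{eq:tau}),
\[
b_{j+1,j}=a_{j+1,j}\,\tau_{j+1}(g)\tau_{j-1}(g)/\tau_j(g)^2=\mathcal{O}(\gamma).
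\]
Take leading minors in $L(zI-B)^{\pm1}U=(zI-A)^{\pm1}g(A)$, using Jacobi's identity for the minor of the inverse. This gives
\[
\chi_{B_1}=\sum_Sc_S\prod_{l\in S}(z-\lambda_l),\qquad
\chi_{B_2}=\sum_Sc_S\prod_{l\notin S}(z-\lambda_l).
\]
Hence $\chi_{B_1}\chi_{B_2}=\chi+\mathcal{O}(\gamma)$.
\end{proof}

Let $\mathcal{A}=\R[z]/(\chi)$. The abelian group $\mathcal{A}^\times/\R^\times$ acts simply transitively on $\cX$. Let $m$ be the resulting Haar measure. It is Lebesgue measure in the local coordinates $h\mapsto e^hx$, $h\in\mathcal{A}/\R$. The set $\{\spr\le R\}$ is compact, and logarithmic polar coordinates give
\begin{equation}\label{eq:volume}
m\{\spr\le R\}\le C(1+R)^{n-1}.
\end{equation}

Let $d\in\{1,2\}$ and $n>d$. Let $\Omega\subset\cX$ be the open set on which the equations $x(\pi q)=0$, $q\in\cP_{d-1}$, determine $\pi=\pi_x\in\cP_d$ up to a factor, and $\pi_x$ vanishes at no $\lambda_i$. By Heine's formula, $\pi_x$ is proportional to
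\[
\sum_{|S|=d}\ \prod_{i,l\in S,\ i<l}(\lambda_i-\lambda_l)^2\prod_{i\in S}x_i(z-\lambda_i).
\]
Its leading coefficient and its values at the $\lambda_i$ are nonzero polynomials in $x$. So almost every $x$ belongs to $\Omega$ and has $\deg\pi_x=d$. By (\ref{eq:group}), (\ref{eq:orth}) and Lemma \ref{lem:split}, a shifted step acts on weights by
\[
f:\Omega\to\cX,\qquad f(x)=x/\pi_x .
\]

\begin{lemma}\label{lem:jac}
The Jacobian of $f$ with respect to $m$ equals $2^d$.
\end{lemma}

\begin{proof}
Replace $x$ by $e^{th}x$. At $t=0$ the derivative $\dot\pi$ of $\pi=\pi_x$ satisfies $x(\dot\pi q)=-x(h\pi q)$ for $q\in\cP_{d-1}$, and $Df\,h=h-\dot\pi/\pi$. Thus $Df-I$ has its range in the $d$-dimensional space $\{p/\pi:p\in\cP_d\}/\R$. For $h=p/\pi$ we can take $\dot\pi=-p$. So $Df$ is multiplication by $2$ on this space and is the identity on the quotient.
\end{proof}

Images and preimages of null sets under $f$ are therefore null. In particular, almost every orbit is defined for all time. For a Borel set $E$ in the domain of $f^k$, the change of variables formula gives
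\begin{equation}\label{eq:area}
2^{dk}m(E)=\int\#\bigl(E\cap f^{-k}(y)\bigr)\,dm(y).
\end{equation}
Every preimage of $y$ has the form $\pi y$, where $\pi\in\cP_d$ satisfies
\begin{equation}\label{eq:pre}
y(\pi^2q)=0\qquad(q\in\cP_{d-1}).
\end{equation}

\section{The double shift iteration}\label{sec:double}
In this section $d=2$ and $n\ge3$, and constants depend only on $\chi$. Put $\theta(x)=|x|_3/|x|_1$. By Lemma \ref{lem:split}, our aim is to show that $\theta$ tends to zero along almost every orbit.

\subsection{Local convergence}

\begin{lemma}\label{lem:local}
There is $C_0\ge1$ such that $\theta(f(x))\le C_0\theta(x)^2$ on $\Omega$. Put
\[
\cN=\{x\in\cX:\theta(x)\ge1/(2C_0)\}.
\]
If $f(x)\in\cN$, then $\spr f(x)\le\spr x+C$.
\end{lemma}

\begin{proof}
Normalize $\pi=\pi_x$ by $\max_i|\pi(\lambda_i)|=1$, and let $y=x/\pi$. A quadratic is determined by three of its values, so $|\pi(\lambda_i)|\ge c>0$ for all but at most two indices.

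The numbers $u_i=x_i\pi(\lambda_i)$ satisfy $\sum u_i=\sum\lambda_iu_i=0$. Any two of them are thus bounded by a constant times the largest of the others, and hence $|u_i|\le C|x|_3$ for all $i$. From $y_i=x_i^2/u_i=u_i/\pi(\lambda_i)^2$ we get
\[
|y|_1\ge|x|_1^2/(C|x|_3),\qquad|y|_3\le C|x|_3 .
\]
This proves the first claim. If $y\in\cN$, then $|y|_1\le2C_0|y|_3\le C|x|_1$, while $|y|_n\ge|x|_n$. This proves the second.
\end{proof}

An orbit that leaves $\cN$ never returns, and $j$ steps later it has $\theta\le2^{-2^j}$. It remains to estimate the measure of the orbits that stay in $\cN$.

\subsection{Points with four real preimages}
Call $y$ \emph{generic} if the form $(p,q)\mapsto y(pq)$ is nonsingular on $\cP_2$, and the monic cubic $\rho$ with $y(\rho\cP_2)=0$ has simple roots $\xi_1,\xi_2,\xi_3$. These conditions say that certain polynomials in the weights do not vanish. They hold for complex weights supported on exactly three eigenvalues, so almost every $y\in\cX$ is generic. Division by $\rho$ gives the Gauss formula
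\begin{equation}\label{eq:gauss}
y(h)=\sum_{j=1}^3v_jh(\xi_j)\quad(h\in\cP_5),\qquad v_1v_2v_3\ne0 .
\end{equation}

Call $x$ \emph{definite} if $x(1)x(z^2)>x(z)^2$. In that case $\pi_x$ has two real roots $a<b$, and
\begin{equation}\label{eq:def}
x(h)=\alpha h(a)+\beta h(b)\quad(h\in\cP_3),\qquad\alpha\beta>0 .
\end{equation}
We call $[a,b]$ the \emph{shift interval} of $x$.

\begin{lemma}\label{lem:four}
A generic $y$ has at most four preimages. If it has four, then one of them, denoted $y^+$, is definite. If $y$ is definite too, the shift interval of $y^+$ lies in the interior of that of $y$.
\end{lemma}

\begin{proof}
The solutions of $\sum t_j=\sum\xi_jt_j=0$ are the multiples of $t_j=1/\rho'(\xi_j)$. So by (\ref{eq:gauss}), equation (\ref{eq:pre}) says that
\begin{equation}\label{eq:const}
v_j\rho'(\xi_j)\pi(\xi_j)^2\quad\text{does not depend on }j.
\end{equation}
Up to a factor there are four complex solutions. Their values $\pi(\xi_j)$ are nonzero and differ only in sign.

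Suppose that all four are real. If $\xi_1$ were real and $\xi_3=\overline{\xi_2}$ were not, changing the sign of a real solution at $\xi_2$ alone would give a solution that is not a multiple of a real polynomial. Hence we may assume $\xi_1<\xi_2<\xi_3$. By (\ref{eq:const}) the $v_j$ alternate in sign. Choose the solution $\pi$ whose values also alternate. Then the numbers $v_j\pi(\xi_j)$ have one sign, so $y^+=\pi y$ is definite. Both roots of $\pi$ lie in $(\xi_1,\xi_3)$.

Now let $y$ be definite, with $y(1)>0$, and take $\pi_y$ monic. Since $y((z-\xi_2)^2)>0$, the signs of the $v_j$ are $+,-,+$. Thus $v_j\rho'(\xi_j)>0$. The form $y(p^2)$ has signature $(2,1)$ on $\cP_2$ and is positive on $\cP_1$, to which $\pi_y$ is orthogonal. Hence $y(\pi_y^2)<0$. Orthogonality also shows that $c=v_j\rho'(\xi_j)\pi_y(\xi_j)$ does not depend on $j$, and
\[
y(\pi_y^2)=c\sum_j\pi_y(\xi_j)/\rho'(\xi_j)=c .
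\]
So $\pi_y(\xi_j)<0$ for all $j$. That is, $[\xi_1,\xi_3]$ lies inside the shift interval of $y$.
\end{proof}

A \emph{chain of length $L$} is a sequence of definite functionals $x^0,\dots,x^L\in\cN$ such that
\[
\pi_k:=\pi_{x^k}=(z-a_k)(z-b_k),\qquad x^k=\pi_kx^{k-1}\quad(k\ge1),
\]
\[
a_0<a_1<\dots<a_L<b_L<\dots<b_1<b_0 .
\]
Consecutive members of a chain again form a chain.

\subsection{Chains have bounded length}
We need two lemmas. The first says that the shifts in a chain cannot stand still.

\begin{lemma}\label{lem:stall}
Consider a sequence of chains of length $n$, each with a scale $s\ge1$. Suppose that $a_k/s\to a$ and $b_k/s\to b$ along the sequence, with $a,b\in[-\infty,\infty]$ independent of $k$. Then none of the following is possible:
\begin{enumerate}
\item[(i)] exactly one of $a,b$ is finite;
\item[(ii)] both are finite, and all scales equal $1$;
\item[(iii)] both are finite, $|a|,|b|\ge1$, and all scales are at least $2\max_i|\lambda_i|$.
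\end{enumerate}
\end{lemma}

\begin{proof}
Change the variable to $z/s$. The rescaled functionals vanish on the multiples of $s^{-n}\chi(sz)$, and are determined by their first $n$ moments. Normalize this vector of moments to length one. Along a subsequence, $s^{-n}\chi(sz)$ tends to a monic polynomial $\chi_\infty$, and any given sequence of normalized functionals tends to a nonzero functional that vanishes on the multiples of $\chi_\infty$. After normalization, all the $\pi_k(sz)$ tend to one polynomial $\pi$, whose roots are the finite members of the pair $a,b$. We pass to the limit in
\begin{equation}\label{eq:chain}
x^0\bigl((\pi_1\cdots\pi_k)\,\pi_kq\bigr)=0\qquad(0\le k\le n,\ q\in\cP_1).
\end{equation}

In case (i), choose $w\ne0$ with $w(1)=0$ in the two-dimensional span of $x^0$ and $zx^0$. Its limit vanishes on $1,\pi,\dots,\pi^{n+1}$. Since $\deg\pi=1$, the limit is zero, a contradiction.

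In the other cases $\deg\pi=2$, and the limit $x$ of $x^0$ vanishes on $\pi^{k+1}\cP_1$ for $0\le k\le n$. Hence $\pi x=0$. In case (ii) this is impossible, because $x^0\in\cN$ forces $x$ to have at least three nonzero weights. In case (iii) it is impossible because $\pi$ and $\chi_\infty$ are coprime.
\end{proof}

The second lemma is Newton's inequality with an explicit margin. Here $e_j$ is the $j$th elementary symmetric function, with $e_0=1$ and $e_{-1}=0$.

\begin{lemma}\label{lem:newton}
For a real vector $w$ and $j\ge0$,
\[
S_j(w):=e_j(w)^2-e_{j-1}(w)e_{j+1}(w)\ge\frac{e_j(w_1^2,w_2^2,\dots)}{j+1}.
\]
\end{lemma}

\begin{proof}
The case $j=0$ is trivial. Let $w^{(i)}$ be $w$ without its $i$th entry. The identities $je_j(w)=\sum_iw_ie_{j-1}(w^{(i)})$ and $e_j(w)=e_j(w^{(i)})+w_ie_{j-1}(w^{(i)})$ give
\[
(j+1)S_j(w)=e_j(w)^2+\sum_iw_i^2S_{j-1}(w^{(i)}).
\]
By induction the sum is at least $e_j(w_1^2,w_2^2,\dots)$.
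\end{proof}

\begin{proposition}\label{prop:chain}
The length of a chain is bounded in terms of $\chi$.
\end{proposition}

\begin{proof}
Write $\chi=z^n+\sum_{i<n}c_iz^i$ and $R_0=2(1+\sum|c_i|)$, so that $|\lambda_i|\le R_0/2$. Each of the monotone sequences $a_k$, $b_k$ passes through at most the three zones $(-\infty,-R_0)$, $[-R_0,R_0]$, $(R_0,\infty)$. A chain thus consists of at most five pieces in which the zones are fixed, and it suffices to bound the length $L$ of one piece. Put $s_k=\min(|a_k|,|b_k|)$.

For any $s$, the sequences $\arctan(a_k/s)$ and $\arctan(b_k/s)$ are monotone and bounded. From arbitrarily long chains, each with a scale, we can therefore extract subchains of length $n$ that converge as in Lemma \ref{lem:stall}.

\emph{Step 1: the shifts move geometrically.} If one end lies in the middle zone, cases (i) and (ii) of that lemma, with $s=1$, bound $L$. So assume that $s_k>R_0$ throughout. By cases (i) and (iii), there is an integer $N$ such that $N+1$ consecutive values $s_k$ never lie in an interval $[s,2s]$ with $s\ge R_0$. If the two ends have the same sign, $s_k$ increases, and so $s_{k+N}\ge2s_k$. If they have opposite signs, $s_k$ decreases, and $s_{k+N}\le s_k/2$.

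\emph{Step 2: ends of the same sign.} By symmetry let $0<a_k<b_k$, and suppose that $L$ can be arbitrarily large. Then $a_L/a_n\to\infty$. Take $s=\sqrt{a_na_L}$. For $k\le n$ we have $a_k/s\to0$ and $b_k/s\ge a_L/s\to\infty$. This contradicts case (i).

\emph{Step 3: ends of opposite signs; a dominant moment.} Again let $L\to\infty$. Put $\mu_j=x^0(z^j)$. For $s\ge R_0$, the recurrence $\mu_{j+n}=-\sum_ic_i\mu_{j+i}$ shows that $\max_{j\ge0}|\mu_j|s^{-j}$ is attained at some $j<n$. The logarithm of this maximum is a convex piecewise linear function of $\log s$ with at most $n-1$ corners. Put
\[
H=\lfloor L/(n+1)\rfloor,\qquad M=2^{(H-n)/(2N)-1}.
\]
By Step 1, $s_{K+H-n}\le s_K/(2M^2)$ for $K\le nH$. Hence the $n$ intervals $[s_K/M,\,Ms_{K-n}]$, $K=H,2H,\dots,nH$, are disjoint and lie above $R_0$. One of them contains no corner, and on it a single index $p<n$ attains the maximum. Fix this $K$ and normalize $\mu_p=1$. The two endpoints give
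\begin{equation}\label{eq:dom}
|\mu_j|\le(s_K/M)^{j-p}\quad(j>p),\qquad|\mu_j|\le(Ms_{K-n})^{j-p}\quad(j<p).
\end{equation}

\emph{Step 4: $x^K$ is not definite.} Let $w_1,\dots,w_{2K}$ be the numbers $-1/a_k$ and $-1/b_k$, $1\le k\le K$, in order of decreasing modulus. Then $|w_1|=1/s_K$ and $|w_{n+1}|\ge1/s_{K-n}$. Write $e_j=e_j(w)$ and $E_j=|w_1\cdots w_j|$, so that $|e_j|\le(2L)^jE_j$. Up to a factor, $x^K=\prod_l(1+w_lz)\,x^0$, and its moments are
\[
\nu_i=\sum_{j=i}^{i+2K}\mu_je_{j-i}.
\]
Below, $o(1)$ denotes a quantity bounded by a fixed power of $L$ divided by $M$. It tends to zero, since $M$ grows exponentially in $L$.

Let $i\le\min(p,2)$. We have $E_{j-i}\le E_{p-i}s_K^{p-j}$ for $j>p$, and $E_{j-i}\le E_{p-i}s_{K-n}^{p-j}$ for $i\le j<p$. By (\ref{eq:dom}), each term with $j\ne p$ is at most $(2L)^n(2L/M)^{|j-p|}E_{p-i}$ in modulus. Therefore
\[
\nu_i=e_{p-i}+o(1)E_{p-i}.
\]
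For $p<i\le2$, a geometric series gives $|\nu_i|\le2(s_K/M)^{i-p}$.

If $p=0$, these estimates give $|\nu_2/\nu_0|=o(1)s_K^2$, whereas (\ref{eq:def}) implies $\nu_2/\nu_0\ge s_K^2$. If $p=1$, they give $\nu_1=1+o(1)$ and $\nu_0\nu_2=o(1)$. If $p\ge2$, then $E_pE_{p-2}\le E_{p-1}^2$, and Lemma \ref{lem:newton} gives
\[
\nu_1^2-\nu_0\nu_2=S_{p-1}(w)+o(1)E_{p-1}^2\ge\bigl(1/p-o(1)\bigr)E_{p-1}^2>0 .
\]
Each case contradicts the definiteness of $x^K$.
\end{proof}

\subsection{Global convergence}

\begin{theorem}\label{thm:tail}
There are $C$ and $\kappa_0<1$ such that the set $E_k$ of points $x$ with $\spr x\le R$ and $x,f(x),\dots,f^k(x)\in\cN$ satisfies
\[
m(E_k)\le C(1+R+k)^{n-1}\kappa_0^k .
\]
\end{theorem}

\begin{proof}
Choose $\ell$ so that no chain has length $\ell-1$. For almost every $y$, the point $y$ and all its iterated preimages are generic. For such $y$, consider the backward orbits of $\ell$ steps that stay in $\cN$. If there were $4^\ell$ of them, then by Lemma \ref{lem:four} the points $y^+,y^{++},\dots$ would form a chain of length $\ell-1$. So there are at most $4^\ell-1$. Repeating this argument,
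\[
\#\bigl(E_k\cap f^{-k}(y)\bigr)\le4^k(1-4^{-\ell})^{\lfloor k/\ell\rfloor}.
\]
By Lemma \ref{lem:local}, $f^k(E_k)\subset\{\spr\le R+Ck\}$. Now apply (\ref{eq:area}) and (\ref{eq:volume}).
\end{proof}

\begin{remark}\rm
The exceptional set is not empty. For $n=3$, the map $f$ squares each of the homogeneous coordinates $x_i\chi'(\lambda_i)$, and so it has a fixed point.
\end{remark}

\section{The single shift iteration}\label{sec:single}
In this section $d=1$ and $n\ge2$.

\begin{theorem}\label{thm:unbounded}
If $\chi$ has a real root $\lambda$, then $\sup_k\spr f^k(x)=\infty$ for almost every $x$.
\end{theorem}

The proof occupies the rest of the section. It adapts two ideas from smooth ergodic theory \cite{BR,Pe}: an invariant set of positive volume contains unstable manifolds, and a partition that does not cut them carries no entropy. Since $f$ is neither invertible nor everywhere defined, we give the argument in full.

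\subsection{A continuous label}
Suppose that, for some $K=\{\spr\le R\}$, the set $X$ of points whose orbits stay in $K$ has positive measure. Let $S$ be the support of $m|_X$, and let $Z=\{x:x(1)=x(z)=0\}$. Outside $Z$ the polynomial $\pi_x=x(1)z-x(z)$ is nonzero.

Let $x\in\Omega$, $\pi=\pi_x$ and $y=f(x)$. Then $y\notin Z$. Indeed, otherwise $x(1)=y(\pi)=0$, so $\pi$ is constant and $x=y\in Z$. For the quadratic form $y(p^2)$ on $\cP_1$, the vector $\pi$ is isotropic but not in the radical, since $y(\pi q)=x(q)$. Hence there is exactly one other isotropic line. It is spanned by
\begin{equation}\label{eq:sib}
\widetilde\pi=2x(q)\,q-y(q^2)\,\pi ,
\end{equation}
where $q\in\cP_1$ is independent of $\pi$. By (\ref{eq:pre}), the only possible preimages of $y$ are $\pi y$ and $\widetilde\pi y$.

Since $f(X)\subset X$ and $m(X)<\infty$, formula (\ref{eq:area}) shows that almost every $y\in X$ has two preimages, both in $X$. Thus $f$ preserves $m|_X$. For almost every $x\in X$ the points $y$, $\pi y$ and $\widetilde\pi y$ lie in $K$, whence
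\begin{equation}\label{eq:wall}
\min_i|p(\lambda_i)|\ge e^{-2R}\max_i|p(\lambda_i)|\qquad(p=\pi,\ \widetilde\pi).
\end{equation}
By continuity $S\setminus Z\subset\Omega$, and (\ref{eq:wall}) holds on all of $S\setminus Z$. The map $f$ sends this set into itself. Changing $X$ by a null set, we may take $X=S\setminus Z$.

For $x\in X$ normalize $\pi(\lambda)=\widetilde\pi(\lambda)=1$. Then $\pi-\widetilde\pi=c(z-\lambda)$ with $c$ real and nonzero. Call the sign of $c$ the \emph{label} of $x$. It is continuous on $X$, and two distinct points with the same image have opposite labels. Call the labels of $x,\dots,f^{k-1}(x)$ the \emph{$k$-itinerary} of $x$. We have two consequences.
\begin{enumerate}
\item[(a)] Itineraries are constant on connected subsets of $X$.
\item[(b)] The map $f^k$ is injective on the set of points with a given $k$-itinerary. By (\ref{eq:area}), this set has measure at most $2^{-k}m(K)$.
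\end{enumerate}

\subsection{Charts and graphs}
Put $\varrho(x)=(|x(1)|+|x(z)|)/|x|_1$. Then $\log\varrho$ is integrable on $K$. By (\ref{eq:sib}) and (\ref{eq:wall}), on the ball of radius $c\varrho(x)^2$ about $x\in X$ the map $f$ is defined, and the formula for the label is defined and constant. On this ball $Df$, $Df^{-1}$ and $D^2f$ are bounded by $C\varrho(x)^{-2}$.

Let $\widehat X$ be the space of two-sided orbits in $X$, with shift $\widehat f$ and the invariant measure $\widehat m$ that projects to $m|_X$. We write $x$ for the point at time zero of an orbit $\hat x$. By Lemma \ref{lem:jac}, the Lyapunov exponents sum to $\log2$. Pass to an invariant subset of positive measure on which they are bounded, exactly $p\ge1$ of them are positive, and these are at least some $\omega>0$. Fix
\[
0<\eta<\min\bigl(\omega/10,\ (\log2)/(4n)\bigr).
\]

We use the Oseledets--Pesin reduction theorem and the tempering lemma \cite[Supplement, Section 2]{KH}. Since $\log\varrho$ is integrable, they give a measurable function $N\ge1$, with $N\circ\widehat f^{\pm1}\le e^\eta N$, and measurable charts centred at $x$ with the following properties. Each chart is a linear change of the coordinates $h$ of Section \ref{sec:weights}, with norm and inverse norm at most $N(\hat x)$. Its coordinates are $(u,v)\in\R^p\times\R^{n-1-p}$, with norm $\max(|u|,|v|)$. On the ball of radius $1/N(\hat x)$ the label is constant, and $f$ is represented in consecutive charts by a map $F$ with $F(0)=0$ and
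\[
\operatorname{Lip}(DF)\le N(\hat x),\quad DF(0)=\operatorname{diag}(F_1,F_2),\quad
\|F_1^{-1}\|\le e^{\eta-\omega},\quad\|F_2\|\le e^\eta .
\]
Moreover, $\|DF(0)\|$ is uniformly bounded.

Put $t(\hat x)=\delta/N(\hat x)$, so that $\|DF-DF(0)\|\le\delta$ on the ball of radius $t$. Call a graph $v=\varphi(u)$, $|u|\le t$, \emph{admissible} if $\operatorname{Lip}\varphi\le1/2$ and $|\varphi(0)|\le t/4$. For every sufficiently small $\delta$, the usual graph transform estimates \cite[Section 6.2]{KH} read as follows.
\begin{enumerate}
\item[(G1)] The image of an admissible graph contains a graph $\widetilde\varphi$ over the ball of radius $t(\widehat f\hat x)$, with $|\widetilde\varphi(0)|\le e^{2\eta}|\varphi(0)|$. The Lipschitz bounds $1/2$ and $1/10$ are preserved. Distances along the graph grow by at least $e^{\omega/2}$.
\item[(G2)] Admissible graphs through the origin at $\widehat f^{-k}\hat x$, transformed $k$ times, lie within $\mathcal{O}(e^{-\omega k/2})$ of a limit graph at $\hat x$. The limit passes through the origin and has Lipschitz constant at most $1/10$.
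\end{enumerate}
Let $W(\hat x)$ be the part of the limit graph over $|u|\le t/2$. It is connected and disjoint from $Z$.

We also need bounded distortion. Transform an affine admissible graph through the origin $k$ times, ending in a chart with $N\le N_0$. Take two orbits that stay on the successive graphs. At time $j$ they are $\mathcal{O}(e^{-\omega(k-j)/2})$ apart, so the values of $DF$ at them differ by $\mathcal{O}(N_0e^{-(\omega/2-\eta)(k-j)})$. The slopes $T$ of the tangent spaces evolve by $T\mapsto(D_{21}+D_{22}T)(D_{11}+D_{12}T)^{-1}$, where $DF=(D_{il})$. This rule contracts in $T$ by $e^{-\omega/2}$, and the two initial slopes agree. Hence the differences of the derivatives and of the slopes have bounded sums over $j$. The Jacobians $\prod_j\det(D_{11}+D_{12}T)$ along the two orbits therefore have a ratio bounded independently of $k$.

By a \emph{block} we mean a compact set $\Lambda\subset\widehat X$ of positive measure on which $N$ is nearly constant, and the affine transition maps between charts are as close to the identity as we need. Every set of positive measure contains a block. We write $\Lambda_0\subset X$ for the projection of $\Lambda$. It is compact and has positive measure.

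\subsection{The contradiction}

\begin{lemma}\label{lem:W}
$W(\hat x)\subset X$ for almost every $\hat x$.
\end{lemma}

\begin{proof}
Otherwise there are a ball $O$, whose double $2O$ misses $S$, and a block $\Lambda$ such that $W(\hat x)$ meets $O$ for all $\hat x\in\Lambda$. Fix one chart of the block, with radius $t$. Let $Q$ be the open ball of radius $3t/4$ in this chart, and foliate the chart by the planes $v=\text{const}$. By the mean ergodic theorem, $G_k=\Lambda\cap\widehat f^{-k}\Lambda$ has measure bounded below for infinitely many $k$.

Take such a large $k$ and $\hat x\in G_k$. The plane $\Pi$ through $x$ is an affine graph of slope at most $1/10$ in the chart of $\hat x$. Its $k$th transform $\Gamma$ crosses $Q$ completely. By (G2), a fixed fraction of $\Gamma\cap Q$ lies in $2O$. Let $\Delta\subset\Pi$ be the pullback of $\Gamma\cap Q$ along the successive graphs. It is open and connected in $\Pi$, contains $x$, and has diameter $r_k=\mathcal{O}(e^{-\omega k/2})$. Its boundary maps into $\partial Q$, so it is a connected component of $\Pi\cap f^{-k}(Q)$. Any two such sets in one plane are therefore equal or disjoint. By bounded distortion, a fixed fraction of each lies in $f^{-k}(2O)$.

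These sets cover the projection of $G_k$. By Fubini's theorem, the part of $f^{-k}(2O)$ within distance $\mathcal{O}(r_k)$ of $\Lambda_0$ has measure bounded below. But it is disjoint from $\Lambda_0$, because $f^k(\Lambda_0)\subset S$. Since $\Lambda_0$ is compact and $r_k\to0$, its measure tends to zero, a contradiction.
\end{proof}

Now take a block $\Lambda$ on which Lemma \ref{lem:W} holds. Let $\hat x,\hat y\in\Lambda$, with $\operatorname{dist}(x,y)\le e^{-4\eta k}$ and $k$ large. In the chart of $\hat y$, the set $W(\hat x)$ contains a graph over $|u|\le t(\hat y)/4$ with Lipschitz constant at most $1/2$ and $|\varphi(0)|\le Ce^{-4\eta k}$.

Apply (G1) along $\hat y$, with $\delta/4$ in place of $\delta$. After $j\le k$ steps the height at the origin is at most $Ce^{2\eta j-4\eta k}$, and the radius is at least $ce^{-\eta j}$. So the graph remains admissible. Consequently some point of $W(\hat x)$ stays in the charts along $\hat y$ for $k$ steps, and has the same $k$-itinerary as $y$. By (a), so has $x$.

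We can divide $\Lambda_0$ into $\mathcal{O}(e^{4\eta nk})$ sets of diameter at most $e^{-4\eta k}$. The $k$-itinerary is constant on each of them, so (b) gives
\[
m(\Lambda_0)\le Ce^{4\eta nk}\,2^{-k}\to0 .
\]
This contradiction proves Theorem \ref{thm:unbounded}.

\section{From weights to matrices}\label{sec:matrices}
Let $A$ be nondegenerate. The map $g\mapsto x_A/g$, defined almost everywhere on $\cP_{n-1}$, pulls null sets of $\cX$ back to null sets. Each $\tau_j$ is a nonzero polynomial in the values of $g$, so it vanishes on a null set, which almost every orbit of $f$ avoids. Hence, for almost every $g\in\cP_{n-1}$, all iterates of $A[g]$ exist.

By Theorem \ref{thm:tail}, almost every double shift orbit leaves $\cN$. If it does so at time $k_0-1$, Lemma \ref{lem:local} gives, at each time $k\ge k_0$,
\[
\min\bigl(|x|_2/|x|_1,\ |x|_3/|x|_2\bigr)\le\sqrt{\theta(x)}\le2^{-2^{k-k_0}}.
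\]
Under the hypothesis of Theorem \ref{thm:unbounded}, some ratio $|x|_{i+1}/|x|_i$ becomes arbitrarily small along almost every single shift orbit. Lemma \ref{lem:split} now yields the following.

\begin{proposition}\label{prop:orbit}
If $A$ is nondegenerate, then for almost every $g\in\cP_{n-1}$ the matrix $A[g]$ satisfies the conclusion of Theorem \ref{thm:double} if $n\ge3$, and that of Theorem \ref{thm:single} if $n\ge2$ and $A$ has a real eigenvalue.
\end{proposition}

\subsection{Almost every matrix in a class}
The class $\cV_n$ is a real algebraic set and a polynomial image of a Euclidean space, so it is irreducible. Call a subset null if its Hausdorff measure of dimension $\dim\cV_n$ is zero. A rational map between irreducible real algebraic sets with Zariski dense image is a submersion outside a proper algebraic subset. It therefore pulls null sets back to null sets. This applies to the parametrization by generators, to the passage to a diagonal block, and to
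\[
\Psi:\cV_n\times\cP_{n-1}\to\cV_n,\qquad\Psi(A,g)=A[g],
\]
since all three maps are onto.

\begin{lemma}\label{lem:null}
Almost every $A\in\cV_n$ is nondegenerate. A Borel set $E\subset\cV_n$ is null if and only if $\Psi^{-1}(E)$ is null.
\end{lemma}

\begin{proof}
The number $w_S$ is a leading minor of the spectral projector belonging to $S$. So $\prod_Sw_S$ is symmetric in the eigenvalues, and is a rational function of $A$. It and the discriminant are nonzero at an unreduced symmetric tridiagonal matrix, by Lemma \ref{lem:comp} below. This proves the first claim.

Suppose that $\Psi^{-1}(E)$ is null, and take a nonsingular point of $\cV_n$. For $g$ near $1$, the map $\Psi(\cdot,g)$ is $C^1$-close to the identity near this point, so its image covers a fixed neighbourhood. By Fubini's theorem we can choose $g$ so that the preimage of $E$ under this map is null. Hence $E$ is null in the neighbourhood. The converse was noted above.
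\end{proof}

Apply the lemma to the set of matrices for which the conclusion fails. With Proposition \ref{prop:orbit}, this proves Theorems \ref{thm:double} and \ref{thm:single}.

\emph{Proof of Corollary \ref{cor:all}.} If $E$ is null, then for almost every $A$ the points $x_A/g$ with $A[g]\in E$ form a null subset of $\cX$. Its preimage under $f$ is null too. By Lemma \ref{lem:null}, the preimage of $E$ under a shifted step is null. The same argument applies to a step with a fixed shift, such as the initial zero shift of \cite{Zh}.

There are countably many finite sequences of steps and passages to diagonal blocks. So for almost every $A$, every block that can arise avoids the exceptional sets of Theorems \ref{thm:double} and \ref{thm:single}. At most $n-1$ splittings can occur, which proves (i) and (ii). The remaining claims follow from the continuity of roots, since a small real perturbation keeps a simple real root real. \endproof

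\subsection{Tridiagonal and companion matrices}
Companion matrices form a null subset of the quasiseparable class, so they need Theorem \ref{thm:fixed}.

\emph{Proof of Theorem \ref{thm:fixed}.} Let $\sigma_1,\dots,\sigma_{n-1}$ be the preliminary shifts. Each minor $\tau_j(\prod_{l\le i}(z-\sigma_l))$ is a polynomial in the shifts with leading term $\pm(\sigma_1\cdots\sigma_i)^j$. So the steps exist almost surely. They produce $A[g]$ with $g=\prod_l(z-\sigma_l)$.

Monic polynomials of degree $n-1$ form an affine chart of the projective space of $\mathcal{A}$. On the product of the intervals, the map from the shifts to $g$ is injective, and its Vandermonde Jacobian is bounded away from zero. Also, $g$ vanishes at no eigenvalue. Hence $x_A/g$ has a bounded density with compact support in $\cX$. The argument for Proposition \ref{prop:orbit} applies, and Theorem \ref{thm:tail} gives the tail bound for any $\kappa\in(\kappa_0,1)$. \endproof

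\begin{lemma}\label{lem:comp}
An unreduced tridiagonal matrix with simple eigenvalues is nondegenerate. So is a companion matrix, with the coefficients in its first row, whose eigenvalues are simple and nonzero.
\end{lemma}

\begin{proof}
A left eigenvector of an unreduced Hessenberg matrix is a nonzero multiple of $(q_0(\lambda),\dots,q_{n-1}(\lambda))$, where the $q_i$ are fixed polynomials with $\deg q_i=i$. So $\det V^{-1}(S,1:j)$ is a nonzero multiple of a Vandermonde determinant. For a tridiagonal matrix the same holds for $\det V(1:j,S)$. For a companion matrix the right eigenvectors are $(\lambda^{n-1},\dots,\lambda,1)^T$, so $\det V(1:j,S)$ is a Vandermonde determinant times $\pm\prod_{i\in S}\lambda_i^{n-j}$.
\end{proof}

Thus, for every real polynomial with simple nonzero roots, the randomly started double shift iteration almost surely splits off a real linear or quadratic factor to any prescribed accuracy. If the tolerance is small, the remaining factor again has simple nonzero roots. Restarting from its companion matrix, with new random shifts, gives a complete real factorization.

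\section*{Conclusion}
In exact real arithmetic, the double shift (\ref{eq:shift}) computes all eigenvalues of almost every Hessenberg banded or quasiseparable matrix to any tolerance. The single Rayleigh shift computes all the real ones, if deflation is tested at every position.

Several questions remain open. We do not know whether the single shift almost always deflates at the last position when the spectrum is real, or whether it separates conjugate pairs from each other. For a general real Hessenberg matrix we have not shown that the correction term in (\ref{eq:shift}) can be dropped, and for companion matrices we have not removed the preliminary steps. Finally, the bound in Proposition \ref{prop:chain} comes from compactness. A quantitative version would give explicit iteration counts.

\end{document}
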